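# The Convergence Rate of the Aveiro Method Under Complete Dictionary on Analytic Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Aveiro Method Under Complete Dictionary (AMUCD) replaces a prescribed uniqueness set by greedily selected points, with the aim of faster convergence. In the Hardy space it coincides with adaptive Fourier decomposition (AFD). We determine its worst-case order of convergence on analytic functions and show that it is not geometric. On the unit ball of the Hardy space of the disc of radius $R>1$, the worst error after $n$ steps lies between $\exp(-1.7\sqrt{n\log R})$ and $\exp(-0.6\sqrt{n\log R})$ for large $n$. In contrast, every prescribed sequence in a compact subset of the unit disc gives geometric convergence. The lower bound comes from exact solutions of the algorithm. For every large $d$ we construct a polynomial of degree $d$ whose selected points rotate forever on one circle of radius $r=1-O(1/d)$, and whose error is exactly $r^n$. We also find the order of the exponent on every class defined by the decay of Taylor remainders.

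## 1. Introduction

We begin by recalling the setting. The Hardy space $H^2(\mathbb D)$ consists of the functions $f=\sum c_jz^j$ with $\|f\|^2=\sum|c_j|^2<\infty$. Its reproducing kernel is the Szegő kernel $1/(1-\bar az)$. For $a\in\mathbb D$ and $R>0$ we write
$$e_a(z)=\frac{\sqrt{1-|a|^2}}{1-\bar az},\qquad b_a(z)=\frac{z-a}{1-\bar az},$$
$$E_d(f)^2=\sum_{j\ge d}|c_j|^2,\qquad \|f\|_R^2=\sum_{j\ge0}R^{2j}|c_j|^2 .$$

Given $z_1,z_2,\dots\in\mathbb D$, the Aveiro Method [1] approximates $f$ by its orthogonal projection $f^*_{A_n}$ onto the span of the kernels at $z_1,\dots,z_n$. A repeated point contributes successive derivatives of the kernel. For prescribed points the following estimate is classical (cf. [12]).

**Proposition 1.1.** *If $R>1$ and $|z_j|\le\rho<1$ for all $j$, then*
$$\|f-f^*_{A_n}\|\le\Big(\frac{1+\rho R}{R+\rho}\Big)^n\|f\|_R .$$

The case $\rho=0$ is the Taylor series. To dispense with uniqueness sets and to speed up convergence, Mai and Qian [5] proposed the selection
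$$z_{n+1}=\arg\min_{z_{n+1}\in\mathbb D}\|f-f^*_{A_{n+1}}\| .\tag{1.1}$$
This is AMUCD. It is equivalent to the pre-orthogonal greedy algorithm [7] and, in $H^2(\mathbb D)$, to AFD [8]. The basic estimate is due to Qian and Wang, following DeVore and Temlyakov [2].

**Proposition 1.2** ([8, 9]). *The minimum in (1.1) is attained, and $f^*_{A_n}\to f$. If $f=\sum\gamma_ke_{a_k}$ with $\sum|\gamma_k|\le M$, then $\|f-f^*_{A_n}\|\le M/\sqrt n$.*

This is also the rate given for AFD in the recent papers [4, 10]. For orthogonal greedy algorithms on compact dictionaries, faster rates follow from entropy estimates [11]. These results do not decide whether (1.1) retains the geometric convergence of Proposition 1.1.

We show that it does not. For every $q<1$ there is a polynomial whose error is exactly $r^n$ with $r>q$ (Theorem 2.5). As a consequence, for $n\ge n_0(R)$,
$$e^{-1.7\sqrt{n\log R}}\ \le\ \sup_{\|f\|_R\le1}\|f-f^*_{A_n}\|\ \le\ e^{-0.6\sqrt{n\log R}} .\tag{1.2}$$
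Thus, in the worst case, greedy selection needs on the order of $d^2$ points to reach the accuracy guaranteed by $d$ Taylor terms.

The difficulty is the lower bound. For matching pursuit, lower bounds are usually proved by designing a dictionary (see [3] and its references). Here the dictionary is fixed. A polynomial of degree $d$ has only $d+1$ coefficients, yet about $d^2$ successive global maximizations must be controlled. We do this by finding a polynomial that one greedy step reproduces, up to a rotation and a constant factor.

The paper is organized as follows. In §2 we construct these polynomials. In §3 we prove (1.2), treat general smoothness classes, and give a lower bound valid for each individual analytic function.

## 2. Exact Solutions of the Aveiro Method Under Complete Dictionary

For $a\in\mathbb D$ let
$$T_ag=\frac{g-\langle g,e_a\rangle e_a}{b_a}=\frac{(1-\bar az)g(z)-(1-|a|^2)g(a)}{z-a}.$$
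Put $g_0=f$ and $g_n=T_{z_n}g_{n-1}$. Then $f-f^*_{A_n}=b_{z_1}\cdots b_{z_n}g_n$ (see [8] or [5, §3.1]), so
$$\|f-f^*_{A_n}\|=\|g_n\|,\qquad \|g_{n+1}\|^2=\|g_n\|^2-(1-|z_{n+1}|^2)|g_n(z_{n+1})|^2.\tag{2.1}$$
Hence (1.1) says that $z_{n+1}$ maximizes $(1-|z|^2)|g_n(z)|^2$.

The operator $T_a$ is the adjoint of multiplication by $b_a$. In particular $|\langle g_n,\psi\rangle|\le\|f\|_R\|b_{z_1}\cdots b_{z_n}\psi\|_{1/R}$, which gives Proposition 1.1.

Let $L=\log2$ and
$$\Omega=\{(\tau,\theta):\ L\le\tau\le0.72,\ \ 3\pi/4\le\theta\le2.43\}.$$
For $(\tau,\theta)\in\Omega$ put
$$\kappa=\tau/\theta,\quad \alpha=\pi-\theta,\quad \beta=\pi/2-\alpha,\quad \sigma=2\kappa\beta,\quad \mu=\kappa\alpha=\tau-\sigma .$$
Then
$$0.2852\le\kappa\le0.3056,\quad \sin\alpha\ge0.653,\quad \cot\alpha\le1.16,\quad \mu\le0.24,\quad 0.46<\sigma<0.51 .$$
All decimal bounds below are values of the displayed elementary expressions, rounded in the safe direction.

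For $d\ge1$ let $h=\tau/d$, $r=e^{-h}$, $\omega=e^{-2i\theta/d}$ and $\theta_j=\theta(1-j/d)$. Define
$$P(z)=1+(z-r)Q(z),\qquad Q(z)=\sum_{j=0}^{d-1}q_jz^j,\qquad q_j=\prod_{l=0}^{j}\frac{\sin\theta_l}{\sin(\theta_l+ih)}.\tag{2.2}$$
Since $P(r)=1$ and $P'(r)=Q(r)$, the point $r$ is stationary for $(1-|z|^2)|P(z)|^2$ exactly when
$$F_d(\tau,\theta):=2Q(r)\sinh h-1=0 .$$
The limiting objects as $d\to\infty$ are
$$\varphi(s)=\kappa\log\frac{\sin(\alpha+s/\kappa)}{\sin\alpha}\qquad(0\le s<\tau),$$
$$u(\zeta)=1+i(\zeta-i)\int_0^\tau e^{i\varphi(s)+is\zeta}\,ds,\qquad F(\tau,\theta)=2\int_0^\tau e^{i\varphi(s)-s}\,ds-1 .$$

**Lemma 2.1.** *The polynomial $P$ has degree $d$ and norm $1$, and*
$$T_rP(z)=-re^{2i\theta}P(\omega z).\tag{2.3}$$
*As $d\to\infty$, we have $F_d\to F$ and $P(e^{ih\zeta})\to u(\zeta)$, uniformly for $(\tau,\theta)\in\Omega$ and $\zeta$ in compact subsets of $\mathbb C$.*

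*Proof.* Put $q_{-1}=1$ and note that $q_d=0\ne q_{d-1}$. The $j$-th coefficient of $P$ is $q_{j-1}-rq_j$. That of $T_rP=-r+(1-rz)Q$ is $q_j-rq_{j-1}$. So (2.3) is equivalent to
$$q_j(1-r^2e^{2i\theta_j})=rq_{j-1}(1-e^{2i\theta_j}),\qquad 0\le j\le d,\tag{2.4}$$
and this follows from (2.2). By (2.1), $r^2\|P\|^2=\|P\|^2-(1-r^2)$, so $\|P\|=1$.

We have $|q_j|\le1$. If $\theta_j$ stays away from $0$, then
$$\log(q_j/q_{j-1})=-ih\cot\theta_j+O(h^2)=ih\varphi'(jh)+O(h^2).$$
Hence, for each $\eta>0$, $q_j-e^{i\varphi(jh)}\to0$ uniformly for $j\le(1-\eta)d$. The stated limits are now limits of Riemann sums. □

**Lemma 2.2.** *For all large $d$, the function $F_d$ has a zero in $\Omega$.*

*Proof.* We first estimate $\varphi$. It is nonnegative on $[0,\sigma]$ and negative on $(\sigma,\tau)$.

On $[0,\sigma]$ we have $\varphi(s)=m+\kappa\log\cos((s-\sigma/2)/\kappa)$, where $m=\kappa\log(1/\cos\beta)$. The Taylor coefficients of $-\log\cos$ are nonnegative, so
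$$m\big(1-(2s/\sigma-1)^2\big)\le\varphi(s)\le p(s):=m-\frac{(s-\sigma/2)^2}{2\kappa}.\tag{2.5}$$
By symmetry about $\sigma/2$,
$$e^{-\sigma/2}\int_0^\sigma\varphi^k\,ds\le\int_0^\sigma\varphi^ke^{-s}ds\le\frac{1+e^{-\sigma}}2\int_0^\sigma p^k\,ds .\tag{2.6}$$
The formula $\varphi(s)=\int_0^s\cot(\pi-\theta(1-t/\tau))\,dt$ shows that $\varphi(s)$ increases with $\tau$ and $\theta$. At the corner $(0.72,2.43)$ we have $\kappa=8/27$, $m=0.12625\ldots$ and $\sigma=0.50915\ldots$. Evaluating there gives, throughout $\Omega$,
$$\varphi(s)\le\min(1.16s,\,0.1263),\quad \int_0^\sigma\varphi e^{-s}ds\le0.037,\quad \int_0^\sigma\varphi^2e^{-s}ds\le0.0038.\tag{2.7}$$

For $s=\tau-t$ with $0<t\le\mu$ we have $|\varphi(s)|=\kappa\log(\sin\alpha/\sin(t/\kappa))$. Concavity of the sine gives
$$\kappa\log^+\frac{\kappa\sin\alpha}t\le|\varphi(\tau-t)|\le\kappa\log\frac\mu t.\tag{2.8}$$
Since $\int_0^\mu\log^k(\mu/t)e^tdt=k!\sum_{j\ge0}\mu^{j+1}/(j!\,(j+1)^{k+1})$, it follows that
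$$\int_\sigma^\tau|\varphi|^ke^{-s}ds\le C_k\,k!\,\kappa^k\mu e^{-\tau},\qquad (C_1,C_2,C_3)=(1.064,\,1.032,\,1.016).\tag{2.9}$$

We now examine the four sides of $\Omega$.

*The side $\tau=L$.* Here $\operatorname{Re}F<2\int_0^Le^{-s}ds-1=0$.

*The side $\tau=0.72$.* By (2.7) and (2.9),
$$\operatorname{Re}F\ge1-2e^{-0.72}-\int_0^\tau\varphi^2e^{-s}ds\ge0.02649-0.0038-0.0226>0 .$$

*The side $\theta=3\pi/4$.* Here $\sigma=2\tau/3$, and (2.6) gives
$$\int_0^\sigma e^{-s}\sin\varphi\,ds\le\frac{1+2^{-2/3}}2\cdot\frac\pi2\Big(\frac L2-\frac{\pi^2}{96}\Big)\kappa^2<0.313\,\kappa^2 .$$
Use $\sin t\ge t-t^3/6$ for $t\ge0$, (2.8), (2.9), and $\int_0^c\log(c/t)e^tdt\ge c(1+c/4)$ with $c=\kappa\sin\alpha>0.2$. We get
$$\int_\sigma^\tau e^{-s}\sin|\varphi|\,ds\ge e^{-\tau}\kappa^2(1.05\sin\alpha-1.016\,\kappa^2\alpha)>0.324\,\kappa^2 .$$
So $\operatorname{Im}F<0$.

*The side $\theta=2.43$.* On $[0,\sigma]$ we have $\sin\varphi\ge0.997\varphi$. Also $e^{\tau-\sigma/2}=e^{\pi\kappa/2}\ge1.565$. By (2.5) and (2.6),
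$$\int_0^\sigma e^{-s}\sin\varphi\,ds\ge0.997\cdot\tfrac23\sigma m\,e^{-\sigma/2}\ge0.486\,\kappa^2e^{-\sigma/2}>0.760\,\kappa^2e^{-\tau}.$$
By (2.9), $\int_\sigma^\tau|\varphi|e^{-s}ds\le1.064\,\alpha\kappa^2e^{-\tau}<0.758\,\kappa^2e^{-\tau}$. So $\operatorname{Im}F>0$.

By uniform convergence, $F_d$ has the same four signs for large $d$. The Poincaré–Miranda theorem [6] states that a continuous map from a rectangle to $\mathbb R^2$ has a zero if each component takes opposite signs on the corresponding pair of opposite sides. It applies to $F_d$. □

We must next show that the stationary point is the global maximum. We do this first in the limit. Write
$$\zeta=x+iy,\qquad v=y-1,\qquad \xi=\zeta-i,\qquad X=\pi/L=4.5323\ldots,$$
and let $V(s)=e^{i\varphi(s)-s}$, so that $u=1+i\xi\int_0^\tau Ve^{is\xi}ds$.

**Lemma 2.3.** *If $(\tau,\theta)\in\Omega$ and $F(\tau,\theta)=0$, then for $|x|\le X$ and $y>0$,*
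$$\sqrt y\,|u(\zeta)|\le1-0.005\frac{x^2}{X^2}-0.05\Big(1-\frac{x^2}{X^2}\Big)\frac{v^2}{X^2+v^2}.$$

*Proof.* We compare $V$ with $V_0=e^{-s}\mathbf 1_{[0,L]}$, for which
$$u_0(\zeta):=1+i\xi\int_0^\tau V_0e^{is\xi}ds=\int_0^Le^{is\zeta}ds+e^{iL\zeta}=\frac{i+\xi e^{iL\zeta}}\zeta .$$
Let $D(s)=\int_0^s(V-V_0)$. The hypothesis says that $D(\tau)=0$. Integration by parts therefore gives
$$u-u_0=\xi^2\int_0^\tau D(s)e^{is\xi}ds.\tag{2.10}$$

*Step 1.* We claim that
$$|D(s)|\le\min(0.58s^2,\ 0.09s,\ 0.04).\tag{2.11}$$
For $s\le\sigma$ we have $|D(s)|\le\int_0^s\varphi e^{-t}dt$. By (2.7) this is at most $0.58s^2$ and at most $0.037$, which settles $s\le0.11$. For $0.11\le s\le\sigma$, (2.7) also gives
$$|D(s)|\le0.1197-0.1263e^{-s}\le0.09s.$$
The last inequality need only be checked at the point where $e^{-s}=0.09/0.1263$.

For $s\ge\sigma$ the right side of (2.11) equals $0.04$. Put $t_0=\tau-L\in[0,0.027]$. By (2.8) and $e^{-\tau}\le1/2$,
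$$|D(s)|\le\int_\sigma^\tau|V-V_0|\le\frac12\int_0^{t_0}e^tdt+0.153\int_{t_0}^{0.24}e^t\log\frac{0.24}t\,dt .$$
As a function of $t_0$, the right side first decreases and then increases. Its values at $0$ and $0.027$ are below $0.0391$ and $0.0396$. This proves (2.11).

*Step 2.* Put $\Delta(y)=\sqrt y\,(X^2+v^2)\int_0^\tau|D|e^{-sv}ds$. We claim that
$$\Delta(y)\le0.426\quad(y\le1.5),\qquad \Delta(y)\le0.447\quad(y\ge1.5).\tag{2.12}$$
The integral is at most
$$J(v)=\int_0^{0.72}\min(0.09s,0.04)e^{-sv}ds=\frac{0.09(1-e^{-4v/9})}{v^2}-\frac{0.04e^{-0.72v}}v .$$
Hence, for any $y_0>0$,
$$\Delta(y)\le\sqrt{y_0}\,e^{(y-y_0)/(2y_0)}(X^2+v^2)J(v).$$
The right side is logarithmically convex for $|v|\le X$, so it is largest at an endpoint of any interval in that range.

- On $0\le y\le1.5$ take $y_0=1$. The endpoint values are below $0.416$ and $0.426$.
- On $1.5\le y\le5.5$ take $y_0=3$. They are below $0.447$ and $0.375$.

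For $4.5\le v\le13$, (2.11) gives $\Delta\le0.09\sqrt y\,(1+X^2/v^2)$. The derivative of this bound has the sign of $v^3-3X^2v-4X^2$, so it too is largest at an endpoint. The endpoint values are below $0.426$ and $0.378$.

For $v\ge13$, (2.11) gives $\Delta\le1.16\sqrt y\,(X^2+v^2)/v^3$, which is decreasing and below $0.375$. This proves (2.12).

*Step 3.* By (2.10),
$$\sqrt y\,|u|\le\Phi(x):=\sqrt y\,|u_0(x+iy)|+\Delta(y)\frac{x^2+v^2}{X^2+v^2}.$$
For fixed $y$ we have $u_0(x+iy)=\int e^{isx}d\nu(s)$, with $\nu$ a positive measure on $[0,L]$. So $\Phi$ is even. If $0\le x\le X$, the argument of $u_0$ lies in $[0,Lx]$, and therefore
$$|u_0(x+iy)|=\max_{0\le c\le L}\int\cos((s-c)x)\,d\nu(s).$$
Since $\cos\sqrt t$ is convex on $[0,\pi^2]$, $\Phi$ is a convex function of $x^2\in[0,X^2]$. It remains to estimate $\Phi(X)$ and $\Phi(0)$.

At $x=X$,
$$y|u_0|^2=y\,\frac{X^24^{-y}+(1-v2^{-y})^2}{X^2+y^2}\le\begin{cases}\dfrac1{2eL}+\dfrac{32}{27X^2},&y\le1,\\[2mm] \dfrac14+\dfrac{3}{2X^2},&1\le y\le1.5,\\[2mm] \dfrac3{16}+\dfrac1{2X},&y\ge1.5.\end{cases}$$
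In the first case we used $y(2-y)^2\le32/27$. The square roots of these bounds are below $0.569$, $0.569$ and $0.546$. With (2.12) we obtain $\Phi(X)\le0.995$.

At $x=0$, the inequality $v2^{-y}\le v/(1+y)$ gives
$$\sqrt y\,u_0(iy)=\frac{1+v2^{-y}}{\sqrt y}\le\frac{2\sqrt y}{1+y}=1-\frac{v^2}{(1+y)(1+\sqrt y)^2}.$$
Moreover, since $2X^2>41$,
$$2(X^2+v^2)-(1+y)(1+\sqrt y)^2\ge(y-\sqrt y-5)^2+3(\sqrt y-2)^2+5>0 .$$
Hence $\Phi(0)\le1-(0.5-0.447)v^2/(X^2+v^2)$. Convexity completes the proof. □

**Lemma 2.4.** *If $(\tau,\theta)\in\Omega$, $|x|\ge X$ and $y>0$, then $\sqrt y\,|u(\zeta)|\le0.995$.*

*Proof.* With $w=\alpha+s/\kappa$, the function $V(s)=e^{-s}(\sin w/\sin\alpha)^{i\kappa}$ continues analytically to $\{\operatorname{Re}s\ge0\}\setminus[\tau,\infty)$. It is bounded for $0\le\operatorname{Re}s\le\tau$.

Let $\pm$ be the sign of $x$. Deform $[0,\tau]$ into two vertical rays and integrate by parts on the first. This gives $u=I_0+I_1$, where
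$$I_0=\int_0^{\pm i\infty}U(s)e^{is\zeta}ds,\qquad I_1=-i\xi\int_\tau^{\tau\pm i\infty}V(s)e^{is\xi}ds,$$
and $U=-e^sV'$ satisfies
$$|U|=e^{-\kappa\arg\sin w}\Big|\frac{e^{iw}}{\sin w}\Big|=\frac{2e^{-\kappa\arg\sin w}}{|1-e^{-2iw}|}.$$

*The term $I_0$.* We have $\arg\sin w\ge-\operatorname{Re}w$ in the upper half-plane and $\arg\sin w\ge\operatorname{Re}w-\pi$ in the lower one. So $U$ is bounded for $\pi/4\le|\arg s|\le\pi/2$. We may therefore turn the ray to $w=\alpha+(1\pm i)t$, $t\ge0$.

On the upper ray $|\sin w|\ge\sin\alpha$, so $|U|\le e^{\kappa(\alpha+t)-t}/\sin\alpha<2$.

On the lower ray $\arg\sin w\ge0$ for $t\ge\beta$. For $t\le\beta$,
$$-\arg\sin w=\arctan(\tan(\beta-t)\tanh t)\le t\tan(\beta-t)\le\tfrac14\beta\tan\beta<\tfrac14 .$$
Also $|1-e^{-2iw}|\ge\sin2\alpha\ge0.989$ for $t\le\pi/2$, and $|1-e^{-2iw}|\ge1-e^{-\pi}$ for $t\ge\pi/2$.

Thus $|U|\le2.2$ on both rays, and
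$$\sqrt y\,|I_0|\le\frac{3.12\sqrt y}{X+y}\le0.733.\tag{2.13}$$
For $x\ge X$ we also use the vertical ray, where $|U(it)|\le e^{-t/\kappa}/\sin\alpha$. It gives
$$\sqrt y\,|I_0|\le\frac{\sqrt{\tau y}}{\sin\alpha\,(X\sqrt\tau+\theta/\sqrt\tau)}\le0.232\sqrt{\tau y}.\tag{2.14}$$
Here we used that the bracket is smallest at $(\tau,\theta)=(L,3\pi/4)$.

*The case $x\le-X$.* On $s=\tau-it$ we have $\sin w=i\sinh(t/\kappa)$. Euler's beta integral gives
$$|I_1|=e^{-\pi\kappa/2-\tau y}\Big|\xi\int_0^\infty(1-e^{-2t/\kappa})^{i\kappa}e^{t(\xi+2i)}dt\Big|=e^{-\pi\kappa/2-\tau y}\Big|\frac{\Gamma(1+i\kappa)\Gamma(-\kappa\xi/2-i\kappa)}{\Gamma(-\kappa\xi/2)}\Big| .$$
On a vertical line, $|\Gamma|$ decreases away from the real axis. Hence $|I_1|\le0.64\cdot2^{-y}$. With (2.13), $\sqrt y\,|u|$ is at most $0.330+0.657$ for $y\le1.75$, and at most $0.252+0.733$ for $y\ge1.75$.

*The case $x\ge X$.* In the same way,
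$$|I_1|=e^{\pi\kappa/2-\tau y}\Big|\xi\int_0^\infty(1-e^{-2t/\kappa})^{i\kappa}e^{-t\xi}dt\Big|=e^{\pi\kappa/2-\tau y}\Big|\frac{\Gamma(1+i\kappa)\Gamma(1+\kappa\xi/2)}{\Gamma(1+\kappa\xi/2+i\kappa)}\Big| .$$
Since $2\pi\kappa\le8\tau/3$ and $t/(1-e^{-t})$ is increasing,
$$e^{\pi\kappa}|\Gamma(1+i\kappa)|^2=\frac{2\pi\kappa}{1-e^{-2\pi\kappa}}\le\frac{8\tau/3}{1-2^{-8/3}}\le1.78^2\,\tau .$$
By the product formula for $\Gamma$,
$$\Big|\frac{\Gamma(1+\kappa\xi/2)}{\Gamma(1+\kappa\xi/2+i\kappa)}\Big|^2=\prod_{k\ge1}\Big(1+\frac{4y}{(x+2k/\kappa)^2+v^2}\Big)\le\exp\frac{2\kappa y}{x+1/\kappa}\le e^{0.11\tau y}.$$
So $\sqrt y\,|I_1|\le1.78\sqrt t\,e^{-0.945t}$ with $t=\tau y$. This bound is largest at $t=1/1.89$ and decreases afterwards. Together with (2.14), and with (2.13) in the last column, it gives the following upper bounds.

| $t=\tau y$ | $(0,0.8]$ | $[0.8,1.1]$ | $[1.1,2]$ | $[2,3]$ | $[3,\infty)$ |
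|---|---|---|---|---|---|
| $\sqrt y\,\lvert I_1\rvert$ | 0.786 | 0.748 | 0.661 | 0.381 | 0.182 |
| $\sqrt y\,\lvert I_0\rvert$ | 0.208 | 0.244 | 0.329 | 0.402 | 0.733 |

Every column sum is below $0.995$. □

We can now prove the main theorem.

**Theorem 2.5.** *For every sufficiently large $d$ there are a polynomial $P_d$ of degree $d$ and norm $1$, and a point $(\tau_d,\theta_d)\in\Omega$, with the following property. For $f=P_d$, the minimizer in (1.1) is unique at every step, and for all $n\ge1$*
$$z_n=e^{-\tau_d/d}\,e^{2i(n-1)\theta_d/d},\qquad \|f-f^*_{A_n}\|=e^{-\tau_dn/d}\ge e^{-0.72\,n/d}.$$

*Proof.* Take a zero of $F_d$ in $\Omega$ as the parameter pair, and let $P=P_d$ be the corresponding polynomial (2.2). We claim that for large $d$ the point $r$ is the unique maximizer of
$$W(z)=\Big(\frac{1-|z|^2}{1-r^2}\Big)^{1/2}|P(z)|,\qquad W(r)=1 .$$
It suffices to prove this along any subsequence on which the parameters converge. The limit is a zero of $F$, so Lemmas 2.3 and 2.4 apply to its function $u$. We write $z=e^{ih(x+iy)}$ and denote absolute constants by $C$.

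*Step 1: bounded $x$ and $y$.* By Lemma 2.1, $W^2\to y|u|^2$ locally uniformly in $\zeta$, together with all derivatives. By Lemma 2.3, the limit has a maximum with negative definite Hessian at $\zeta=i$. For large $d$, $W^2$ is therefore strictly concave on a fixed disc about $i$. It is stationary at $i$ because $F_d=0$.

Elsewhere in $y\ge0$ the limit is less than $1$. So on any fixed compact subset of $\{y\ge0\}$, for large $d$, we have $W<1$ except at $\zeta=i$.

*Step 2: propagation around the circle.* Let $k(z)=(1-r^2)/(1-rz)$ and $\gamma=e^{2i\theta}$. Then $1-k=-rb_r$, so $|1-k|\le1$ on $\mathbb D$. Equation (2.3) reads
$$P(z)=k(z)+\gamma(1-k(z))P(\omega z).$$
Since $|1-\gamma|>1$, we may put $\widetilde P=P-k/(1-\gamma)$. Then
$$\widetilde P(z)=\gamma(1-k(z))\widetilde P(\omega z)+\frac\gamma{1-\gamma}\big[k(\omega z)-k(z)-k(z)k(\omega z)\big].$$
Multiplication by $\omega$ decreases $x$ by $2/\kappa\in(6,8)$.

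Let $\langle x\rangle=\min(x,2\pi/h-x)$. For $0\le x\le2\pi/h$ we have $|1-rz|\ge h\langle x\rangle/\pi$. So $|k(z)|\le C/\langle x\rangle$. If $\langle x\rangle\ge1$ and $x-2/\kappa\ge1$, the square bracket is at most $C/\langle x\rangle^2$ in modulus.

Fix $M\ge1$, and iterate the identity until $x$ falls in $[M,M+8]$. For $M\le x\le2\pi/h-M$ and $y>0$ we obtain
$$|P(e^{ih(x+iy)})|\le\max_{M\le x'\le M+8}|P(e^{ih(x'+iy)})|+\frac CM.\tag{2.15}$$
Taking $M=y=1$ and using Lemma 2.1, we see that $|P|\le C$ on $|z|=r$.

*Step 3: large $y$.* By (2.4), the $j$-th coefficient of $P$ has modulus $|q_{j-1}|\sinh h/|\sin(\theta(1-j/d)+ih)|$. This is at most $Ch$ for $j\le d/2$. So the part $P^\flat$ of $P$ of degree at most $d/2$ satisfies $|P^\flat(z)|\le Ch/(1-|z|)$.

The remainder $P-P^\flat$ is bounded by $C$ on $|z|=r$. By the Schwarz lemma it is bounded by $C(|z|/r)^{d/2}$ inside that circle. Thus, for $y\ge1$,
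$$W\le C\sqrt{h+1/y}+C\sqrt y\,e^{-\tau y/2}.$$
We can therefore fix $Y$ such that $W\le1/2$ on $|z|\le e^{-hY}$ for all large $d$.

*Step 4: conclusion.* Choose $M\ge X$ with $C\sqrt Y/M<0.004$, where $C$ is the constant in (2.15). By Lemma 2.4 and (2.15), $W\le0.999+o(1)$ for $0<y\le Y$ and $M\le x\le2\pi/h-M$. Step 1 covers $|x|\le M$, $y\le Y$, and Step 3 covers the rest of the disc. The claim is proved.

Hence $z_1=r$. The selection rule commutes with rotations, and
$$T_{\bar\omega a}\big(g(\omega\,\cdot)\big)(z)=\omega\,(T_ag)(\omega z).$$
By (2.3) and induction, $g_n(z)=\lambda_nP(\omega^nz)$ with $|\lambda_n|=r^n$, and $z_{n+1}=r\bar\omega^n$. Now apply (2.1). □

**Remark.**

(1) The phenomenon is already visible for $d=1$, with parameters outside $\Omega$. For $f=(1+\sqrt3z)/2$ the selected points are $\pm1/\sqrt3$ in turn, and the error is $3^{-n/2}$.

(2) The points in Theorem 2.5 lie on one circle inside $\mathbb D$. Counted with multiplicity, they form a uniqueness set. So the slow convergence is caused neither by incompleteness nor by a bad choice among tied maximizers.

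## 3. Applications

From now on $\{z_n\}$ is any sequence selected by (1.1). Suprema over $f$ include all such selections.

### 3.1 Functions analytic in a larger disc

The upper bounds rest on the classical fact that co-analytic Toeplitz operators do not increase Taylor remainders. Indeed, the $T_a$ are commuting contractions and $E_d(g)=\|T_0^dg\|$. Also $\|g\|_R^2=\|g\|^2+\sum_{d\ge1}(R^{2d}-R^{2d-2})E_d(g)^2$. Hence, for $R>1$,
$$E_d(g_n)\le E_d(f),\qquad \|g_n\|_R\le\|f\|_R.\tag{3.1}$$
For $g=\sum c_jz^j$ and $0\le\rho<1$, averaging over the circle $|z|^2=\rho$ gives
$$G(g):=\max_{z\in\mathbb D}(1-|z|^2)|g(z)|^2\ge(1-\rho)\sum_j|c_j|^2\rho^j.\tag{3.2}$$

**Theorem 3.1.** *Let $R>1$. For all sufficiently large $n$,*
$$R^{-1}e^{-2\sqrt{0.72\,n\log R}}\le\sup_{\|f\|_R\le1}\|f-f^*_{A_n}\|\le R\,e^{-\sqrt{n\log R/e}} .$$
*The upper bound holds for every $n$. In particular, (1.2) holds.*

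*Proof.* The function $f=R^{-d}P_d$ has $\|f\|_R\le1$. By Theorem 2.5 its error is at least $\exp(-d\log R-0.72n/d)$. Taking $d=\lceil\sqrt{0.72n/\log R}\,\rceil$ gives the lower bound.

Now let $\|f\|_R\le1$. We may assume that the remainders under consideration are nonzero. Write $g_n=\sum c_jz^j$, and put $\ell_n=\log(1/\|g_n\|)$ and $N=\sum j|c_j|^2/\|g_n\|^2$. Jensen's inequality and (3.1) give $R^{2N}\le e^{2\ell_n}$. Jensen's inequality in (3.2), with $\rho=N/(N+1)$, gives
$$\frac{G(g_n)}{\|g_n\|^2}\ge(1-\rho)\rho^N\ge\frac1{e(N+1)}\ge\frac{\log R}{e(\ell_n+\log R)}.\tag{3.3}$$
By (2.1), $\ell_{n+1}-\ell_n$ is at least half of the right side. Therefore
$$(\ell_{n+1}+\log R)^2\ge(\ell_n+\log R)^2+\frac{\log R}e.$$
Summation gives the upper bound. □

### 3.2 General smoothness classes

Let $1=\varepsilon_0\ge\varepsilon_1\ge\cdots$ be positive numbers tending to $0$. Put
$$\mathcal A(\varepsilon)=\{f:\ E_d(f)\le\varepsilon_d\text{ for all }d\ge0\},\qquad d_n=\min\{d:\ d\log(1/\varepsilon_d)\ge n\}.$$
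Then $d_n\to\infty$.

**Theorem 3.2.** *For all sufficiently large $n$,*
$$e^{-2n/d_n}\le\sup_{f\in\mathcal A(\varepsilon)}\|f-f^*_{A_n}\|\le2e^{-n/(6d_n)} .$$
*In particular, however fast $\varepsilon_d$ decays, no bound $Cq^n$ with $q<1$ holds on $\mathcal A(\varepsilon)$.*

*Proof.* Take $\rho=1-1/d$ in (3.2). With (3.1) this gives $G(g_n)\ge(\|g_n\|^2-E_d(f)^2)/(ed)$. By (2.1) and induction, for all $f\in H^2(\mathbb D)$ and $d\ge1$,
$$\|f-f^*_{A_n}\|^2\le E_d(f)^2+e^{-n/(ed)}\|f\|^2.\tag{3.4}$$
The choice $d=d_n$ gives the upper bound.

For the lower bound let $d=d_n-1$. Then $\varepsilon_dP_d\in\mathcal A(\varepsilon)$ and $\varepsilon_d>e^{-n/d}$. By Theorem 2.5 the error for this function exceeds $e^{-1.72n/d}$, which is at least $e^{-2n/d_n}$ for large $n$. □

For example, the Taylor rate $\exp(-n^s)$, $s>0$, becomes $\exp(-\Theta(n^{s/(1+s)}))$ under greedy selection. Likewise, (3.4) and Theorem 2.5 show that polynomials of large degree $d$ need, in the worst case, $\Theta(d\log(1/\eta))$ steps to reach relative accuracy $\eta\le1/2$.

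### 3.3 Individual functions

Greedy selection also limits the speed of convergence for each fixed analytic function.

**Theorem 3.3.** *Suppose that $f\in H^2(\mathbb D)$ is not a multiple of a Szegő kernel. Then $f^*_{A_n}\ne f$ for every $n$. If, in addition, $f$ is analytic on $\overline{\mathbb D}$, then there is $C=C(f)$ such that $\|f-f^*_{A_n}\|\ge n^{-Cn}$ for all $n\ge2$.*

*Proof.* Stationarity of $z_n$ gives
$$g_n(z_n)=(1-|z_n|^2)g_{n-1}'(z_n)-\bar z_ng_{n-1}(z_n)=0,$$
as observed in [10, Lemma 1]. Put $\delta_n=1-|z_n|^2$. Evaluating $g_n=ce_{z_{n+1}}+b_{z_{n+1}}g_{n+1}$ at $z_n$, we get
$$\tfrac12|c|\sqrt{\delta_{n+1}}\le|g_{n+1}(z_n)|\le\|g_{n+1}\|/\sqrt{\delta_n}.$$
Since $\|g_n\|^2=|c|^2+\|g_{n+1}\|^2$, it follows that
$$\|g_{n+1}\|^2\ge\tfrac15\delta_n\delta_{n+1}\|g_n\|^2,\qquad n\ge1.\tag{3.5}$$
By hypothesis $g_1\ne0$. This proves the first assertion.

For the second, normalize so that $\|f\|_R\le1$ for some $R>1$, and let $\ell_n=\log(1/\|g_n\|)$. Below, $C$ depends on $R$. By (3.1), $\sup_{\mathbb D}|g_n|\le\sqrt d\,\|g_n\|+CR^{-d}$ for every $d$. Hence $\sup_{\mathbb D}|g_n|^2\le C(1+\ell_n)\|g_n\|^2$.

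Comparing this with (3.3) gives $\delta_{n+1}\ge C^{-1}(1+\ell_n)^{-2}$. Now (3.5) yields $\ell_{n+1}\le\ell_n+2\log(1+\ell_n)+C$, and so $\ell_n=O(n\log n)$. □

In particular, for every nonconstant entire function of order zero, the ratio of the Taylor error to the AMUCD error tends to $0$.

**Remark.**

(1) The loss can be avoided by changing the rule. If every second point is set to $0$ and the others are chosen by (1.1), then $\|f-f^*_{A_{2n}}\|\le E_n(f)$, because the $T_a$ are commuting contractions.

(2) The extremal function in Theorem 3.1 depends on $n$. Theorem 2.5 shows that individual polynomials have convergence ratios arbitrarily close to $1$. We do not know whether a single function analytic on $\overline{\mathbb D}$ can fail to converge geometrically with every ratio. The exact constant in (1.2) and the analogous question for the Paley–Wiener space are also left open.
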